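# On Sequential and Nonsequential Dual Dynamic Programming: Tight Subproblem Oracle Complexity at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Sun introduced a sequential (Seq-DDP) and a nonsequential (NDDP) dual dynamic programming algorithm for distributionally robust multistage convex optimization. For $T$ stages, state dimension $d$, state diameter $D$, regularization factor $M$ and accuracy $\varepsilon$, put $\kappa=TMD/\varepsilon$. Their upper bounds on the number of subproblem oracle calls are $O(T^2\kappa^d)$ and $O(T\kappa^d)$, and their lower bound is $\Omega(\kappa^{d/2-1})$. We close both gaps for fixed $d$, all $T\ge3$, and $\varepsilon/(MD)$ below an inverse polynomial in $T$. In the worst case over problems and over oracles meeting their definition, Seq-DDP makes $\Theta(T^{3/2}\kappa^{(d+1)/2})$ calls, and NDDP with equally spaced gaps makes $\Theta(T\kappa^{(d+1)/2})$. The latter order is optimal among deterministic algorithms that bracket the optimal value and learn the problem, including its state spaces, only through the oracles. For $d\ge4$, a four-stage robust linear program shows that both algorithms need order $\varepsilon^{-(d+1)/2}$ calls even when every subproblem is solved exactly.

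**Keywords:** distributionally robust optimization; multistage convex optimization; dual dynamic programming; oracle complexity; volume product

## 1 Introduction

Distributionally robust multistage convex optimization (DR-MCO) contains multistage stochastic and robust convex optimization as special cases. Under stagewise independence, it can be solved by dual dynamic programming (DDP) [12], which approximates each cost-to-go function from below by cuts. Deterministic variants also maintain over-approximations, both to choose states and to certify optimality [3, 6].

Zhang and Sun [13] gave two such algorithms for DR-MCO. Seq-DDP passes through all stages in every iteration. NDDP moves forward or backward according to the size of the current approximation gap. Both access the problem through single stage subproblem oracles. With $\kappa=TMD/\varepsilon$, the bounds of [13] are $O(T^2\kappa^d)$ oracle calls for Seq-DDP and $O(T\kappa^d)$ for NDDP, against a lower bound of $\Omega(\kappa^{d/2-1})$ for $d\ge3$. These bounds determine neither the exponent of the accuracy nor the true advantage of NDDP.

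The exponent $d$ also appears in the analyses of stochastic problems in [9, 14], and the lower exponent $d/2-1$ comes from [14]. Later work treats infinite horizons [7], dimension-free guarantees for deterministic problems [2], and polynomial dependence on the horizon under random sampling [10]. We know of no tight bound for either algorithm of [13].

The natural guess for the exponent is $d/2$, because a Lipschitz convex function on a ball can be approximated within $\eta$ by $O(\eta^{-d/2})$ affine pieces [4, 5]. This guess is wrong. The over-approximation interpolates to second order but extrapolates only to first order. States may therefore arrive in about $1/\eta$ successive layers, each requiring about $\eta^{-(d-1)/2}$ new evaluations.

We make the following contributions. Constants depend only on $d$, and $T\ge3$. In items 1–3, the worst case is taken over all problems and all oracles that satisfy the definition in [13].

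1. For $\varepsilon\le MD/128$, the worst-case complexity of Seq-DDP is $\Theta(T^{3/2}\kappa^{(d+1)/2})$ (Theorems 1 and 4).
2. For $\varepsilon\le(2T)^{-C}MD$, that of NDDP with equally spaced gaps is $\Theta(T\kappa^{(d+1)/2})$ (Theorems 2 and 3). In this range, nonsequential exploration saves a factor of order exactly $\sqrt T$.
3. The lower bound $\Omega(T\kappa^{(d+1)/2})$ holds for all $\varepsilon>0$. It applies to every deterministic algorithm that brackets the optimal value and learns the problem, including the state spaces, only through the oracles (Theorem 3).
4. For $d\ge4$ and $T=4$, the exponent $(d+1)/2$ is attained by both algorithms with the concrete oracle of [13], which solves all subproblems exactly (Theorem 5).

Several tools come from elsewhere. Pairing a primal and a dual region through Mahler's volume product follows Arya, da Fonseca and Mount [1]. Grouping by the sum of a point and a slope is the device of [4, 5]. The adversary in Theorem 3 is a resisting oracle in the sense of [11], and Section 4 uses the greedy polytope approximation studied in [8].

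Section 2 recalls the model and the algorithms. Section 3 proves the upper and lower bounds. Section 4 gives the example with exact subproblem solutions, and Section 5 lists what remains open.

## 2 Formulations and Algorithms

Norms are Euclidean, $\mathcal B$ is the closed unit ball of $\mathbb R^d$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. Volume is denoted by $|\cdot|$. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

### 2.1 Problem Formulation

Stage $t$ has a finite outcome set $\mathcal N(t)$ and a compact convex state space $\mathcal X_t\subset\mathbb R^d$, contained in a ball of diameter $D$. Outcome $n$ has a nonnegative closed convex cost $f_n$ and a compact convex feasibility set $\mathcal F_n$, whose state components lie in $\mathcal X_t$. For $t\ge2$, the probabilities of the outcomes range over a closed convex set $\mathcal P_{t-1}$.

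The regularized cost-to-go functions of [13] are $\mathcal Q_T=0$ and
$$
\mathcal Q_{t-1}(x)=\max_{p\in\mathcal P_{t-1}}\sum_{n\in\mathcal N(t)}p_n\min_{(x',y)\in\mathcal F_n,\ z\in\mathbb R^d}\big\{f_n(z,y,x')+\mathcal Q_t(x')+M\|x-z\|\big\}.\tag{1}
$$
We assume they are finite. They are then nonnegative, convex and $M$-Lipschitz. The optimal value $v^*$ is the minimum of $f_1+\mathcal Q_1$ over the first stage feasibility set. The problem is *robust* if every $\mathcal P_t$ is the whole simplex.

### 2.2 Single Stage Subproblem Oracles

**Definition 1** ([13, Definitions 1 and 2]). For $t\ge2$, an *admissible input* consists of a state $x_{t-1}\in\mathcal X_{t-1}$ and closed convex functions with $\underline{\mathcal Q}_t\le\mathcal Q_t\le\overline{\mathcal Q}_t$ on $\mathcal X_t$. An oracle $\mathscr O_t$ maps it to a state $x_t\in\mathcal X_t$, the gap $\gamma_t=\overline{\mathcal Q}_t(x_t)-\underline{\mathcal Q}_t(x_t)$, an $M$-Lipschitz affine cut $V$, and an over-estimate $v$, such that
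$$
V\le\mathcal Q_{t-1}\text{ on }\mathcal X_{t-1},\qquad v\ge\mathcal Q_{t-1}(x_{t-1}),\qquad v-V(x_{t-1})\le\gamma_t.\tag{2}
$$
The oracle $\mathscr O_1$ returns a minimizer of $f_1+\underline{\mathcal Q}_1$ and the gap $\gamma_1$ there.

The *standard oracle* [13, Algorithm 1] solves the subproblems in (1) with $\underline{\mathcal Q}_t$ in place of $\mathcal Q_t$. Its cut supports the resulting function at $x_{t-1}$. Among the minimizing states of the different outcomes, it returns one with the largest gap. Its over-estimate is the value of (1) with $\overline{\mathcal Q}_t$ in place of $\mathcal Q_t$.

Any finite, nonconflicting list of answers satisfying (2) extends to an oracle. On all other inputs, return the exact value, a tangent cut and an arbitrary state.

### 2.3 Dual Dynamic Programming Algorithms

Both algorithms start with $\underline{\mathcal Q}_t=0$ and $\overline{\mathcal Q}_t=+\infty$ for $t<T$. They use $\underline{\mathcal Q}_T=\overline{\mathcal Q}_T=0$, so $\gamma_T=0$. An *update* of stage $t$, with the answer $(V,v)$ of $\mathscr O_{t+1}$ at $x$, is
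$$
\underline{\mathcal Q}_t\leftarrow\max\{\underline{\mathcal Q}_t,V\},\qquad \overline{\mathcal Q}_t\leftarrow\operatorname{conv}\{\overline{\mathcal Q}_t,\ v+M\|\cdot-x\|\}.
$$
Once finite, $\overline{\mathcal Q}_t$ is the largest convex $M$-Lipschitz function on $\mathbb R^d$ that is at most $v$ at each recorded $x$.

After each call to $\mathscr O_1$, the algorithms set LB to the minimum value and UB to $\min\{\mathrm{UB},\mathrm{LB}+\gamma_1\}$, where initially $\mathrm{UB}=+\infty$. They stop if $\mathrm{UB}-\mathrm{LB}\le\varepsilon$. Thus $\gamma_1>\varepsilon$ whenever they continue.

* **Seq-DDP** [13, Algorithm 2]. An iteration calls $\mathscr O_1,\dots,\mathscr O_T$ in order, passing the states forward, and then updates all stages $t<T$.
* **NDDP** [13, Algorithm 3]. Fix gaps $\varepsilon=\delta_1>\dots>\delta_T=0$. From stage 1, move to stage 2. At stage $t\ge2$, call $\mathscr O_t$ at the latest $x_{t-1}$. If $\gamma_t>\delta_t$, move to stage $t+1$. Otherwise update stage $t-1$ and move back to it. The gaps are *equally spaced* if $\delta_t=\varepsilon(T-t)/(T-1)$.

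Both algorithms terminate, make only admissible calls, and maintain $\mathrm{LB}\le v^*\le\mathrm{UB}$ [13]. We write $\texttt{\#Eval}$ for the number of calls.

## 3 Complexity Analysis

In all proofs of this section, we rescale and translate so that $M=D=1$ and $\mathcal X_t\subseteq\mathcal B$.

### 3.1 Chains of Improvements

The upper bounds reduce to counting the terms of the following sequences.

**Definition 2.** A *chain* with margins $a_k>0$ is a finite sequence $(x_k,u_k,h_k)\in\mathcal B\times\mathbb R\times\mathcal B$ whose affine functions $\pi_k(x)=u_k+\langle h_k,x-x_k\rangle$ satisfy
$$
u_j\ge\pi_k(x_j)+a_k\qquad\text{for } j<k.\tag{3}
$$
It has *thickness* $\tau$ if $a_k\le\tau\le1$ for all $k$ and there are $q_k\in\mathcal B$ with
$$
u_j\ge u_k-\tau+\langle q_k,x_j-x_k\rangle\qquad\text{for all }j,k.\tag{4}
$$

Both properties pass to subsequences. We write
$$
A_{jk}=u_j-\pi_k(x_j)+\|x_j-x_k\|^2,
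$$
so that $A_{jk}\ge a_k+\|x_j-x_k\|^2$ for $j<k$.

**Lemma 1.** *For a chain of thickness $\tau$, there are convex bodies $S_k\subseteq x_k+\sqrt{a_k}\,\mathcal B$, symmetric about $x_k$, with the following properties.*

*(a) $\sum_k a_k^{(d+2)/2}\le C\big(\sum_k a_k|S_k|\big)^{1/2}$.*

*(b) Let $\phi$ be convex and 1-Lipschitz, with $\phi(x_j)\le u_j+\|x_j-x_k\|^2$ for all $j\le k$. Then on $S_k$,*
$$
-a_k/2-2\big(u_k-\phi(x_k)\big)\le\phi-\pi_k\le a_k/2 .
$$

*(c) For $l>k$, we have $\pi_l+a_l\le\pi_k+a_k/2$ on $S_k$.*

*(d) For every $x$, we have $\sum_{k:\,x\in S_k}a_k\le14\tau$.*

*In particular, $\sum_k a_k^{(d+2)/2}\le C\sqrt\tau$.*

*Proof.* Define
$$
P_k=\{p\in\mathcal B:\langle p,x_j-x_k\rangle\le A_{jk}/2\ \ \forall j<k\},\qquad
S_k=\{x:|\langle p,x-x_k\rangle|\le a_k/4\ \ \forall p\in P_k\}.
$$
The arithmetic-geometric mean inequality gives $\sqrt{a_k}\,\mathcal B\subseteq P_k$, and hence the stated inclusion for $S_k$.

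(a) Choose $p_1,\dots,p_d\in P_k$ maximizing $J=|\det(p_1,\dots,p_d)|$. Then $|P_k|\ge J/d!$. By Cramer's rule, each $p\in P_k$ has coefficients in $[-1,1]$ in this basis. So $S_k$ contains every $x$ with $|\langle p_i,x-x_k\rangle|\le a_k/(4d)$ for all $i$, and $|S_k|\ge(a_k/2d)^d/J$. Therefore $|P_k||S_k|\ge ca_k^d$.

Put $\ell_k(y)=\langle y,x_k\rangle-u_k-\|x_k\|^2$. For $j<k$ and $y=h_k+2x_k+p$ with $p\in P_k$,
$$
\ell_k(y)-\ell_j(y)=A_{jk}-\langle p,x_j-x_k\rangle\ge a_k/2.
$$
Hence the sets
$$
\{(y,s):y\in h_k+2x_k+P_k,\ \ \ell_k(y)-a_k/2<s<\ell_k(y)\}
$$
are disjoint. Since (4) gives $|u_k-u_1|\le3$, they all lie in $\{\|y\|\le4,\ |s+u_1|\le9\}$. Thus $\sum_k a_k|P_k|\le C$. Now sum $a_k^{(d+2)/2}\le C(a_k|P_k|)^{1/2}(a_k|S_k|)^{1/2}$ and apply the Cauchy–Schwarz inequality.

(b) Fix $x\in S_k$. Write an affine function supporting $\phi$ at $x$ as $\pi_k-b+\langle p,\cdot-x_k\rangle$, where $\|p\|\le2$. Evaluating at $x_k$ gives $b\ge0$. Evaluating at $x_j$, for $j<k$, gives
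$$
\langle p,x_j-x_k\rangle\le A_{jk}+b\le(1+b/a_k)A_{jk}.
$$
So $p/(2+2b/a_k)\in P_k$, and $\phi(x)-\pi_k(x)\le-b+(a_k+b)/2\le a_k/2$. The lower bound follows from the upper bound at $2x_k-x$ and convexity.

(c) Apply (b) to $\phi=\pi_l+a_l$.

(d) The function $\phi=\max_l\{u_l-\tau+\langle q_l,\cdot-x_l\rangle\}$ satisfies $u_j-\tau\le\phi(x_j)\le u_j$ for all $j$. By (b), $|\phi-\pi_k|\le3\tau$ on $S_k$. For the indices with $x\in S_k$, the intervals $(\pi_k(x)+a_k/2,\ \pi_k(x)+a_k)$ are disjoint by (c). They lie in $[\phi(x)-3\tau,\ \phi(x)+4\tau]$, which proves (d).

For the last assertion, integrate (d) over $2\mathcal B$ and use (a). □

If all margins equal $\eta$ and the thickness is $K\eta$, Lemma 1 bounds the length by $C\sqrt K\,\eta^{-(d+1)/2}$. The next two lemmas remove the factor $\sqrt K$ for the two kinds of chains that NDDP produces.

**Lemma 2.** *Let $K\ge2$ and $\eta\le K^{-2}$. A chain with margins $\eta$, thickness $K\eta$, and $\|h_k-q_k\|\le K^{-1/2}$ for all $k$ has length at most $C\eta^{-(d+1)/2}$.*

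*Proof.* Put $R=K^{-1/2}$, so that $K\eta\le R^2$. Split the indices into at most $CR^{-d}$ groups, in each of which $x_k+q_k$ varies by at most $R$. By (4), $\langle q_j-q_k,x_j-x_k\rangle\ge-2R^2$. Within a group it follows that
$$
\|x_j-x_k\|^2+\|q_j-q_k\|^2\le5R^2.
$$
Fix a member $i$ of a group. As $k$ runs through the group, the triples
$$
\Big(\frac{x_k-x_i}{4R},\ \frac{u_k-\langle q_i,x_k\rangle}{16R^2},\ \frac{h_k-q_i}{4R}\Big)
$$
form a chain with margins $\eta/(16R^2)$ and thickness $K\eta/(16R^2)$. By Lemma 1, the group has at most $C\sqrt K(R^2/\eta)^{(d+1)/2}$ members. Sum over the groups and use $\sqrt K R=1$. □

**Lemma 3.** *There is a constant $C$ such that the following holds for $K\ge2$ and $\eta\le K^{-C}$. Suppose a chain of length $N$ has margins $\eta$, and there are convex 1-Lipschitz functions $L_1\le\dots\le L_N\le Q$ on $\mathbb R^d$ with*
$$
u_k=L_k(x_k)\ge Q(x_k)-K\eta\qquad\text{for all }k.
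$$
*Then $N\le C\eta^{-(d+1)/2}$.*

*Proof.* Set
$$
R=K^{-1/2},\quad r=\sqrt{K\eta},\quad H=Kr^2,\quad\theta=K^{-2d-3},\quad\zeta=R\theta/8 .
$$
Take the exponent $C$ large enough that $\eta\le K^{-2}$ and $2Kr\le\zeta^{4d+1}$.

Choose $q_k\in\partial L_k(x_k)$. Since $u_j\ge L_k(x_j)-K\eta$ for all $j,k$, the chain has thickness $K\eta$. For $j<k$ we have $u_k\ge L_j(x_k)\ge u_j+\langle q_j,x_k-x_j\rangle$. Together with (3), this gives
$$
\langle h_k-q_j,x_k-x_j\rangle>0\qquad\text{for }j<k.\tag{5}
$$
Put $w_k=h_k-q_k$. By Lemma 2, we may delete the indices with $\|w_k\|\le R$. For the remaining chain, let $\hat w_k=w_k/\|w_k\|$ and take the sets $S_k$ from Lemma 1. By Lemma 1(a), it suffices to prove $\sum_k|S_k|\le C$.

*Step 1: good indices.* Call $k$ *good* if $L_k(x_j)-u_j\le A_{jk}$ for all $j<k$. For good $k$, Lemma 1(b) applies to $\phi=(\pi_k+L_k)/2$ and gives $|\pi_k-L_k|\le\eta$ on $S_k$. Fix $x$, and let $k$ run through the good indices with $x\in S_k$. By Lemma 1(c) and the monotonicity of $L_k$, the number $(\pi_k-L_k)(x)$ drops by at least $\eta/2$ each time. There are therefore at most five such indices, and $\sum_{k\text{ good}}|S_k|\le C$.

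Every other index $k$ is *bad* and has a *witness* $j<k$ with $L_k(x_j)-u_j>A_{jk}$. In particular,
$$
L_k(x_j)>u_j+\eta,\qquad A_{jk}<r^2.\tag{6}
$$
By Lemma 1(d), no point lies in more than $14K$ sets $S_k$. It remains to show that the union of the bad sets has volume at most $C/K$.

Cover $\mathcal B$ by at most $Cr^{-d}$ disjoint cubes of side $r$, with centers $o\in r\mathbb Z^d$. Put $\rho=(1+\sqrt d)r$ and $\mathcal B_o=o+\rho\mathcal B$. If $x_k$ lies in the cube centered at $o$, then $\mathcal B_o$ contains $S_k$ and the points of all witnesses of $k$. We may discard any family of cubes of total volume at most $C/K$, since $|\mathcal B_o|\le Cr^d$.

*Step 2: cubes where $Q$ is strongly curved.* Let $\ell$ be an affine function supporting $Q$ at $o$. Discard the cube unless $Q-\ell\le H$ on $o+3\rho\mathcal B$.

With $s=6dr$, that ball lies in the convex hull of the points $o\pm s\mathbf e_i$. A discarded cube therefore has
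$$
Q(o+s\mathbf e_i)+Q(o-s\mathbf e_i)-2Q(o)>H
$$
for some $i$. Along a progression with step $s\mathbf e_i$, these second differences are nonnegative and telescope to at most $2s$. At most $Cr^{1-d}$ such progressions contain centers of our cubes. So the discarded volume is at most $Cr^2/H=C/K$.

Consider a remaining cube and any $x_k\in\mathcal B_o$. The convex function $L_k-\ell$ is at most $H$ on $o+3\rho\mathcal B$ and at least $-H$ at $x_k$. Reflecting through $x_k$ shows that it is at least $-3H$ on $\mathcal B_o$. Its subgradients on $\mathcal B_o$ thus have norm at most $4H/(2\rho)\le Kr$. Consequently,
$$
|u_k-\ell(x_k)|\le H,\qquad\|q_k-\nabla\ell\|\le Kr,\qquad L_k-\ell\text{ is }Kr\text{-Lipschitz on }\mathcal B_o.\tag{7}
$$

*Step 3: cubes where the direction turns.* Discard each remaining cube that contains two points $x_a,x_b$ with $\|\hat w_a-\hat w_b\|>\theta$. Choose one such pair per cube. Sort these cubes into at most $C\zeta^{-4d}$ classes, within which each of $h_a,q_a,h_b,q_b$ varies by at most $\zeta$.

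Fix a pair $(a,b)$ of one class, and let $e$ be the unit vector along $\hat w_a-\hat w_b$. Then $\langle w_a,e\rangle\ge4\zeta$ and $\langle w_b,e\rangle\le-4\zeta$. Also $\|q_a-q_b\|\le\zeta$ by (7). Hence any pairs $(a',b')$ and $(a'',b'')$ of the class satisfy
$$
\langle h_{a'}-q_{b''},e\rangle\ge\zeta,\qquad\langle h_{b''}-q_{a'},e\rangle\le-\zeta .
$$
Suppose their cubes contain points $x$ and $x+\lambda e$, respectively, with $\lambda>4\sqrt d\,r/\zeta$. Then $x_{b''}-x_{a'}$ is within $2\sqrt d\,r$ of $\lambda e$. So $a'\ne b''$, and
$$
\langle h_{a'}-q_{b''},x_{a'}-x_{b''}\rangle<0,\qquad\langle h_{b''}-q_{a'},x_{b''}-x_{a'}\rangle<0 .
$$
One of these inequalities contradicts (5).

Every line parallel to $e$ therefore meets the cubes of the class in a set of length at most $Cr/\zeta$. By Fubini's theorem, the volume discarded over all classes is at most $Cr\zeta^{-4d-1}\le C/K$.

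*Step 4: the remaining cubes.* In each remaining cube, all $\hat w_k$ lie within $\theta$ of one unit vector $\hat w$. Sort the indices $j$ with $x_j\in\mathcal B_o$ into *types*. Within a type, $x_j$ varies by at most $\eta/(2Kr)=r/(2K^2)$, and $u_j-\ell(x_j)$ varies by at most $\eta/2$. By (7), $CK^{2d+2}$ types suffice.

Let $k$ be bad with $x_k$ in the cube, and let $I$ be the type of a witness $j$. Every $i\in I$ precedes $k$. Indeed, if $i\ge k$, then (6) and (7) give
$$
u_i-\ell(x_i)\ge(L_k-\ell)(x_i)\ge(L_k-\ell)(x_j)-\eta/2>u_j-\ell(x_j)+\eta/2,
$$
which is impossible within a type. By (3) and (6), it follows that
$$
0\le\min_{i\in I}\{u_i-\pi_k(x_i)\}\le H.
$$
By (7), $u_i-\pi_k(x_i)$ differs from $\langle w_k,x_k-x_i\rangle$ by at most $CH$. Lemma 1(b), applied to $\phi=u_k-K\eta+\langle q_k,\cdot-x_k\rangle$, gives $|\langle w_k,x-x_k\rangle|\le CH$ on $S_k$. Thus $|\min_{i\in I}\langle w_k,x-x_i\rangle|\le CH$ on $S_k$. Divide by $\|w_k\|$ and replace $\hat w_k$ by $\hat w$ to obtain
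$$
\Big|\langle\hat w,x\rangle-\max_{i\in I}\langle\hat w,x_i\rangle\Big|\le CH/R+2\rho\theta\le Cr\theta\qquad\text{for }x\in S_k.
$$
This slab depends only on the cube and the type, and it meets $\mathcal B_o$ in volume at most $Cr^d\theta$. Summing over types and cubes gives $CK^{2d+2}\theta=C/K$. □

### 3.2 Complexity Upper Bounds

Fix a stage and list some of its updates $(x_k,V_k,v_k)$ in order. Let $L_k^-$ and $U_k^-$ be the under- and over-approximation just before update $k$. Choose $h_k\in\partial U_k^-(x_k)$, with $h_k=0$ if $U_k^-\equiv+\infty$.

**Lemma 4.** *Suppose $v_k-V_k(x_k)\le\tau\le1$ and $0<a_k\le\tau$ for all listed updates.*

*(a) If $U_k^-(x_k)\ge v_k+a_k$ for all $k$, then $(x_k,v_k,h_k)$ is a chain with margins $a_k$ and thickness $\tau$.*

*(b) If $V_k(x_k)\ge L_k^-(x_k)+a_k$ for all $k$, then $(\nabla V_k,-V_k(0),x_k)$ is such a chain, and its third component can serve as $q_k$.*

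*(c) If $U_k^-(x_k)-L_k^-(x_k)\ge v_k-V_k(x_k)+a_k$ for all $k$, then $\sum_k a_k^{(d+2)/2}\le C\sqrt\tau$.*

*Proof.* By (2), $V_j(x_k)\le v_k$ for all $j,k$.

(a) For $j<k$, we have $v_j\ge U_k^-(x_j)\ge v_k+a_k+\langle h_k,x_j-x_k\rangle$. For all $j,k$, we have $v_j\ge V_k(x_j)\ge v_k-\tau+\langle\nabla V_k,x_j-x_k\rangle$.

(b) For these triples, the quantity "$u_j-\pi_k(x_j)$" of Definition 2 equals $V_k(x_k)-V_j(x_k)$. It is at least $a_k$ for $j<k$, and at least $-\tau$ for all $j$.

(c) Each update satisfies the condition of (a) or (b) with $a_k/2$ in place of $a_k$. Apply Lemma 1 to the two resulting chains. □

**Theorem 1.** *Let $T\ge2$ and $\varepsilon\le MD$. For every problem and all oracles as in Definition 1,*
$$
\texttt{\#Eval}_{\text{Seq-DDP}}\le C\,T^{3/2}\kappa^{(d+1)/2}.
$$

*Proof.* In iteration $i$, put
$$
a_t^i=\big[\min\{\gamma_t^i,\varepsilon\}-\min\{\gamma_{t+1}^i,\varepsilon\}\big]_+,\qquad 1\le t<T.
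$$
Since $\gamma_1^i>\varepsilon$ and $\gamma_T^i=0$, we have $\sum_t a_t^i\ge\varepsilon$. Jensen's inequality gives $\sum_t(a_t^i)^{(d+2)/2}\ge T^{-d/2}\varepsilon^{(d+2)/2}$.

If $a_t^i>0$, then $\gamma_{t+1}^i<\varepsilon$ and $\gamma_t^i\ge\gamma_{t+1}^i+a_t^i$. So Lemma 4(c), with $\tau=\varepsilon$, gives $\sum_i(a_t^i)^{(d+2)/2}\le C\sqrt\varepsilon$ for each $t$.

Comparing the two estimates, there are at most $CT^{(d+2)/2}\varepsilon^{-(d+1)/2}$ iterations. Each makes $T$ calls, and one further call detects termination. □

**Theorem 2.** *Let $T\ge2$ and use equally spaced gaps. For every problem and all oracles as in Definition 1, NDDP obeys the bound of Theorem 1 when $\varepsilon\le MD$. When $\varepsilon\le(2T)^{-C}MD$,*
$$
\texttt{\#Eval}_{\text{NDDP}}\le C\,T\kappa^{(d+1)/2}.
$$

*Proof.* Each forward move is matched by a backward move, so the number of calls is one plus twice the number of updates. Fix a stage $t$, and put $\delta=\delta_{t+1}$ and $\eta=\varepsilon/(2T-2)$. The approximations of stage $t$ do not change while the algorithm works in later stages. Hence each update satisfies
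$$
U_k^-(x_k)-L_k^-(x_k)>\delta+2\eta,\qquad v_k-V_k(x_k)\le\delta .
$$
Lemma 4(c) bounds their number by $C\sqrt\varepsilon\,\eta^{-(d+2)/2}$, which proves the first assertion.

For the second, put $K=2T$, so that $\delta\le K\eta$ and $\eta\le K^{-C}$. By Lemmas 4(b) and 2, at most $C\eta^{-(d+1)/2}$ updates have $V_k(x_k)\ge L_k^-(x_k)+\eta$.

For the other updates, set $L_k=\max\{L_k^-,V_k\}$ and $u_k=L_k(x_k)$. Then $U_k^-(x_k)>u_k+\delta+\eta$. For $j<k$,
$$
u_j+\delta\ge v_j\ge U_k^-(x_j)\ge u_k+\delta+\eta+\langle h_k,x_j-x_k\rangle .
$$
So $(x_k,u_k,h_k)$ is a chain with margins $\eta$. The final under-approximation $Q$ satisfies $L_k\le Q$ and $Q(x_k)\le v_k\le u_k+K\eta$. By Lemma 3, this chain also has length at most $C\eta^{-(d+1)/2}$. Sum over the stages. □

### 3.3 Complexity Lower Bounds

All our lower bounds use the same layered point set.

**Lemma 5.** *For every $\sigma>0$, there are $N\ge\max\{1,c\sigma^{-(d+1)/2}\}$ points $\omega_k\in\frac14\mathcal B$ and vectors $\nu_k\in2\mathcal B$ with $\langle\nu_k,\mathbf e_d\rangle=1$, as follows. The indices form at most $1+1/(8\sigma)$ consecutive layers of equal size, and*
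$$
\langle\nu_k,\omega_k-\omega_j\rangle\ge\sigma
$$
*whenever $j\ne k$ lies in the layer of $k$ or an earlier one.*

*Proof.* List all pairs $(y_k,s_k)$ with $y_k\in\sqrt\sigma\,\mathbb Z^{d-1}$, $\|y_k\|\le1/8$ and $s_k\in\sigma\mathbb Z\cap[0,1/8]$, in order of nondecreasing $s_k$. A layer consists of the pairs with one value of $s_k$. Set
$$
\omega_k=(y_k,\ s_k-\|y_k\|^2),\qquad\nu_k=(2y_k,\ 1).
$$
Then $\langle\nu_k,\omega_k-\omega_j\rangle=\|y_k-y_j\|^2+s_k-s_j$. □

A *black-box algorithm* is a deterministic algorithm that receives $T,d,M,D,\varepsilon$, the first stage data, balls containing the state spaces, and the oracles. For every problem and all oracles, it must make only admissible calls and return an interval of length at most $\varepsilon$ containing $v^*$. Seq-DDP is such an algorithm, and so is NDDP with any choice of gaps.

**Theorem 3.** *Let $T\ge3$ and $\varepsilon>0$. For every black-box algorithm, there are a robust linear program and oracles as in Definition 1 on which*
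$$
\texttt{\#Eval}\ge c\,T\kappa^{(d+1)/2}.
$$

*Proof.* Put $\eta=2\varepsilon/(T-2)$, and take the $N$ points of Lemma 5 with $\sigma=2\eta$. For $\mathbf k=(k_2,\dots,k_{T-1})\in\{1,\dots,N\}^{T-2}$ and $\mathcal A\subseteq\{2,\dots,T-1\}$, define a robust problem $\Pi(\mathbf k,\mathcal A)$ as follows.

* The first and last state spaces are $\{0\}$, and the first stage costs nothing.
* For $1<t<T$, we have $\mathcal X_t=\operatorname{conv}\{\omega_j:j\le k_t\}$, and outcome $j\le k_t$ forces $x_t=\omega_j$.
* Stage $t+1$ costs $F_t(x_t)$, where $F_t(x)=[\eta+\frac12\langle\nu_{k_t},x-\omega_{k_t}\rangle]_+$ if $t\in\mathcal A$, and $F_t=0$ otherwise.

For $t\in\mathcal A$, the function $F_t$ is 1-Lipschitz, equals $\eta$ at $\omega_{k_t}$, and vanishes on $\operatorname{conv}\{\omega_j:j<k_t\}$. So regularization has no effect, and
$$
\mathcal Q_t=F_t+\eta\,\#\{s\in\mathcal A:s>t\},\qquad v^*=\eta\,\#\mathcal A .
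$$

We answer the calls adaptively. A repeated input receives its earlier answer. For $1<t<T$, let $m_t$ count the distinct calls made so far to $\mathscr O_{t+1}$, and set
$$
k_t=\min\{m_t+1,N\},\qquad\mathcal A=\{t:m_t<N\}.
$$
A new call to $\mathscr O_t$, $t\ge2$, receives the cut $0$, the over-estimate $v=\eta\,\#\{s\in\mathcal A:s\ge t\}$, and the state $\omega_{k_t}$ (the state $0$ if $t=T$). The answers of $\mathscr O_1$ are the same for all these problems.

We prove two invariants by induction on the calls:

1. For $t\in\mathcal A$, all states submitted to $\mathscr O_{t+1}$ lie in $\operatorname{conv}\{\omega_j:j<k_t\}$.
2. All answers so far are valid for both $\Pi(\mathbf k,\mathcal A)$ and $\Pi(\mathbf k,\varnothing)$.

By the second invariant, the run so far occurs on both problems. The next call, say to $\mathscr O_t$, must therefore be admissible for both. At the returned state, this forces $\underline{\mathcal Q}_t\le0$ and $\overline{\mathcal Q}_t\ge v$, which is the gap condition in (2).

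Admissibility also places the submitted state in the current $\mathcal X_{t-1}$. So the first invariant survives the increase of the counter. After that increase, each $F_s$ vanishes at all states submitted to $\mathscr O_{s+1}$. The set $\mathcal A$ only shrinks and the state spaces only grow. Hence the new answer and all earlier answers are valid for the new pair of problems.

Suppose the algorithm stops after fewer than $(T-2)N/2$ calls. Then $\#\mathcal A>(T-2)/2$, and the two problems have optimal values more than $\varepsilon$ apart. The returned interval cannot contain both. So the algorithm makes at least $(T-2)N/2\ge cT\kappa^{(d+1)/2}$ calls, and by the second invariant it does so on an actual problem. □

Seq-DDP also records answers whose gaps are still large. The next construction uses this to move the over-estimates through about $\sqrt T$ levels near each point of Lemma 5.

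**Theorem 4.** *Let $T\ge3$ and $\varepsilon\le MD/128$. There are a problem and oracles as in Definition 1 on which*
$$
\texttt{\#Eval}_{\text{Seq-DDP}}\ge c\,T^{3/2}\kappa^{(d+1)/2}.
$$

*Proof.* Let all costs be zero. Take $\mathcal X_1=\mathcal X_T=\{0\}$ and $\mathcal X_t=\frac12\mathcal B$ otherwise. Put
$$
\beta=2\varepsilon/(T-2)^2,\qquad\lambda_t=\beta(T-1-t)^2\quad(1\le t<T).
$$
If $i-1=\sum_{l\ge0}z_l2^l$ in binary, set $\chi_i=1+\sum_l z_l2^{-l-1}\in[1,2)$. This is the shifted van der Corput sequence. When $b$ is a power of two, distinct $i,j$ with $\lceil i/b\rceil=\lceil j/b\rceil$ have $|\chi_i-\chi_j|\ge1/b$.

All cuts are zero. In iteration $i$, the oracle $\mathscr O_{t+1}$ returns the over-estimate $v_t^i=\chi_i^2\lambda_t$. Since $v_{T-1}^i=0$, the answers of $\mathscr O_T$ are valid.

Fix $1<t<T$, and put $m=T-1-t$ and
$$
\mu=4(\lambda_{t-1}-\lambda_t)=4\beta(2m+1).
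$$
Let $b$ be the largest power of two with $b^2\le\lambda_t/\mu$, or $b=1$ if there is none. Then $b\ge c\sqrt{m+1}$. Take the $N$ points of Lemma 5 with $\sigma=4\mu$. In iteration $i\le bN$, let $\mathscr O_t$ return
$$
x_t^i=\omega_k+8\lambda_t\chi_i\mathbf e_d,\qquad k=\lceil i/b\rceil .
$$
This state has norm at most $1/4+32\varepsilon\le1/2$. With $h=\chi_i\nu_k/4\in\mathcal B$, we have, for $j<i$,
$$
v_t^j-v_t^i-\langle h,x_t^j-x_t^i\rangle
=\lambda_t(\chi_i-\chi_j)^2+\tfrac{\chi_i}{4}\langle\nu_k,\omega_k-\omega_{\lceil j/b\rceil}\rangle\ge\mu .
$$
The first term supplies the bound when $\lceil j/b\rceil=k$, and the second supplies it otherwise.

So the affine function $v_t^i+\mu+\langle h,\cdot-x_t^i\rangle$ lies below the current over-approximation. It follows that
$$
\gamma_t^i\ge v_t^i+\mu\ge v_{t-1}^i,
$$
which verifies (2). The over-approximation of stage $t$ changes in every iteration, so no input of $\mathscr O_t$ is repeated. Moreover,
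$$
bN\ge c(m+1)^{-d/2}\beta^{-(d+1)/2}\ge c\,T^{(d+2)/2}\varepsilon^{-(d+1)/2}.
$$
All stages can therefore answer in this way for that many iterations. Throughout, $\mathrm{LB}=0$ and $\mathrm{UB}\ge\lambda_1=2\varepsilon$, and each iteration makes $T$ calls. □

## 4 An Example with Exact Subproblem Solutions

The oracles of Section 3.3 use the freedom that Definition 1 leaves in choosing states and over-estimates. We now show that, for $d\ge4$, the accuracy exponent does not depend on this freedom. In the example, every subproblem that generates a state has a unique minimizing state. Ties between the gaps of different outcomes go to the smallest index.

**Theorem 5.** *Let $d\ge4$ and $\varepsilon\le cMD$. There is a four-stage robust linear program with the following property. With the standard oracle, Seq-DDP and NDDP with any choice of gaps both make at least $c(MD/\varepsilon)^{(d+1)/2}$ calls before $\mathrm{LB}\ge v^*-\varepsilon$.*

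*Proof.* Rescale so that $M=1$ and $D=6$. We construct stage-2 states that the algorithms visit in a known order, and attach the layers of Lemma 5 to the late ones.

*Stage-2 states.* Let $\mathcal W$ be a maximal $\varrho$-separated subset of the unit sphere of $E=\mathbb R^{d-1}\times\{0\}$, where $\varrho=2\sqrt\varepsilon$. Its size $n$ is at least $c\varrho^{-(d-2)}\ge c/\varepsilon$. Distinct points $p,p'\in\mathcal W$ satisfy $\langle p,p-p'\rangle\ge2\varepsilon$.

Number the points so that $p_i$ is farthest from $\mathcal K_i=\operatorname{conv}\{p_j:j<i\}$. The distances $\Delta_i=\operatorname{dist}(p_i,\mathcal K_i)$, with $\Delta_1=+\infty$, are nonincreasing and at least $2\varepsilon$. We claim that, for a constant $C_0$,
$$
\Delta_i\le C_0\varepsilon\quad\text{and}\quad E\cap\tfrac12\mathcal B\subseteq\mathcal K_i\qquad\text{for }i>n/2.\tag{8}
$$
For $i>1$, let $e$ be the unit vector pointing to $p_i$ from its projection onto $\mathcal K_i$. Since $p_i$ is farthest, it maximizes $\langle e,\cdot\rangle$ over $\mathcal W$. It is thus a nearest point of $\mathcal W$ to $e$, and $\|e-p_i\|\le\varrho$. For $j<i$,
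$$
\Delta_i\le\langle e,p_i-p_j\rangle\le\varrho\|p_i-p_j\|+\tfrac12\|p_i-p_j\|^2.
$$
For a large constant $\Lambda$, a $\Lambda\varrho$-separated subset of the sphere has at most $n/2$ points. So at most $n/2$ indices have $\Delta_i>(\Lambda+\Lambda^2/2)\varrho^2$, which proves the first part of (8). For the second, the support function of $\mathcal K_i$ is at least $1-\varrho-\Delta_i\ge1/2$ on the unit vectors of $E$.

*The problem.* Apply Lemma 5 with $\sigma=C_1\varepsilon\le1$, where $C_1>2C_0$ is large enough that there are fewer than $n/2$ layers. Shift all its points by $2\mathbf e_d$. The shifted points project into $E\cap\frac14\mathcal B$. They also satisfy $\langle\nu_k,\omega_k+2\mathbf e_d-p\rangle\ge1\ge\sigma$ for every $p\in\mathcal W$.

Assign the layers, in order, to consecutive indices $i>n/2$ ending at $n-1$. If $i$ carries a layer, list the shifted points of that layer as $\xi_{i,1},\dots,\xi_{i,m}$. Otherwise, set all these points equal to $p_i$. In both cases, set $\xi_{i,0}=p_i$.

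The first and last states are $0$. In stage 2, outcome $i$ forces $x_2=p_i$, and $\mathcal X_2=\operatorname{conv}\mathcal W$. In stage 3, outcome $l\in\{0,\dots,m\}$ imposes
$$
(x_2,x_3)\in\operatorname{conv}\{(p_i,\xi_{i,l}):1\le i\le n\}.
$$
Since $p_i$ is a vertex of $\mathcal X_2$, the state $x_2=p_i$ forces $x_3=\xi_{i,l}$. Outcome $0$ always forces $x_3=x_2$.

The only cost is $F(x_3)=[\frac32\varepsilon+\langle p_n,x_3-p_n\rangle]_+$, paid in stage 4. It vanishes in a neighborhood of every $\xi_{i,l}$ with $i<n$. The unregularized optimal value is $\frac32\varepsilon$. The regularized value is no larger, and outcome $0$ shows that it is no smaller, because $F$ is 1-Lipschitz.

*The run.* We show that both algorithms pass through phases $i=1,\dots,n-1$. At the start of phase $i$, all under-approximations vanish on the state spaces, and
$$
\overline{\mathcal Q}_2=\operatorname{dist}(\cdot,\mathcal K_i),\qquad
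\overline{\mathcal Q}_3=\operatorname{dist}\big(\cdot,\operatorname{conv}\{\xi_{j,l}:j<i,\ 0\le l\le m\}\big).
$$
The oracle $\mathscr O_2$ then returns $p_i$, with gap $\Delta_i>\varepsilon$. The candidate states of $\mathscr O_3$ are exactly the points $\xi_{i,l}$. At each of them, $\mathscr O_4$ returns the value $0$ and the zero cut. Hence the cuts of $\mathscr O_3$ and $\mathscr O_2$ are nonpositive on the state spaces, and the under-approximations stay zero there.

Until $p_i$ has been submitted to $\mathscr O_4$, we have $\overline{\mathcal Q}_3(p_i)=\Delta_i$. Indeed, by (8), all layer points visited so far project into $\mathcal K_i$, and projection onto $E$ does not increase distances. By Lemma 5, each unvisited point of the layer carried by $i$, if there is one, has gap at least $\sigma/2>\Delta_i$. So successive calls to $\mathscr O_3$ at $p_i$ return all points of this layer, and then $p_i$ itself.

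NDDP alternates between stages 3 and 4 during these calls, because $\gamma_3>\varepsilon>\delta_3$. For Seq-DDP, outcome $0$ makes each over-estimate from $\mathscr O_3$ at least $\overline{\mathcal Q}_3(p_i)=\Delta_i$. So $\overline{\mathcal Q}_2$ does not change, and the next iteration selects $p_i$ again.

In both algorithms, the following call to $\mathscr O_3$ has gap and over-estimate zero. The resulting update starts phase $i+1$.

During these phases, $\mathrm{LB}=0<v^*-\varepsilon$, so neither algorithm stops. Every point of Lemma 5 is submitted to $\mathscr O_4$, which takes at least $c\varepsilon^{-(d+1)/2}$ calls. □

## 5 Concluding Remarks

In the oracle model of [13], for fixed dimension and $T\ge3$, the accuracy exponent of both algorithms can be lowered from $d$ to $(d+1)/2$ and no further. At high accuracy, NDDP with equally spaced gaps is an optimal black-box algorithm, and the worst case of Seq-DDP is larger by a factor of order $\sqrt T$. Theorem 3 does not apply to algorithms that are given the state spaces and may place evaluation points anywhere in them.

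Three questions remain open. For NDDP with $(2T)^{-C}<\varepsilon/(MD)\le1$, our upper and lower bounds differ by a factor $\sqrt T$. For the standard oracle, we determine only the accuracy exponent, and only for $d\ge4$. Finally, we have not tried to optimize the dependence of the constants on $d$.
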